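# Sharp Convergence Rates for $K$-Level Policy Gradients at Every Reasoning Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-Level Policy Gradient (KPG) method of Reddi, Tiboni, Peters and D'Eramo, each agent takes one gradient step against a recursively predicted update of the others. Their convergence theorem for finite $K$ gives no rate, and we show that its hypotheses do not suffice for convergence. We determine the worst-case local rate of KPG at stable Nash equilibria of $N$-player general-sum games, for every $K\ge2$ and up to absolute constants. At strongly monotone equilibria with condition number $\kappa$, optimally tuned KPG needs $\Theta(\kappa^{1+1/(2m-1)}\log(1/\epsilon))$ updates, where $m=\max\{K,3\}$. The convergence is monotonic in an explicit norm. Level-dependent learning rates given by a sine formula raise $m$ to $K+1$, and no fixed weighting of $K$ levels shared by the agents has a better exponent. Finally, starting the recursion from the previous update gives the optimal $O(\kappa\log(1/\epsilon))$ at every depth.

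## 1 Introduction

In multi-agent reinforcement learning (MARL), a gradient computed against the current policies of the other agents is out of date as soon as they update. Reddi et al. [1] address this with KPG, in which every agent recomputes its step $K$ times, each time against the latest prediction of the others' steps. They report gains on StarCraft II and multi-agent MuJoCo, at a cost that grows linearly with $K$. Their main theorem [1, Theorem 4.4] asserts that finite-depth KPG converges locally whenever the infinite-depth update and the inner recursion satisfy certain contraction conditions. It does not say how fast KPG converges, or what an additional level buys.

We answer both questions. We first show that the conditions of [1] allow instability at every depth $K\ge2$. We then prove a convergence theorem with explicit learning rates at every nondegenerate stable equilibrium, and a lower bound that matches both its learning rate and its convergence rate. The constants do not depend on the depth, the dimension or the number of agents. We explain the obstruction on a two-agent example and give two implementations that remove it.

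For strongly monotone equilibria, the worst-case number of updates per constant-factor reduction of the error has the following order. The entry $\kappa^2$ is the classical rate of gradient play.

| Method | $K=1$ | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| KPG | $\kappa^2$ | $\kappa^{6/5}$ | $\kappa^{6/5}$ | $\kappa^{1+1/(2K-1)}$ |
| KPG with the sine schedule | – | $\kappa^{6/5}$ | $\kappa^{8/7}$ | $\kappa^{1+1/(2K+1)}$ |
| Warm-started KPG | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |

## 2 Related works

**$K$-level reasoning in differentiable games.** Liu and Pavel [2] introduced level-$k$ gradient play. For two-player zero-sum games, they proved local convergence of its infinite-depth limit and a perturbation estimate for even depths. Reddi et al. [1] extended the method to $N$ agents and named the limit the Generalized Semi-Proximal Point Method (GSPPM).

The closest general-sum results concern $K=2$ and $K=\infty$. Depth two has the same linearization as the LookAhead method of Zhang and Lesser [3]. Letcher et al. [4] proved that LookAhead converges locally to stable fixed points when the learning rate is sufficiently small for the game at hand. GSPPM has the same linearization as polymatrix competitive gradient descent, for which Ma et al. [5] proved local convergence under an explicit bound on the learning rate. That method solves a linear system at each update. We know of no earlier tight general-sum rate for any finite $K\ge2$. We take from [4] the idea of changing the inner product.

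**Extrapolation methods and lower bounds.** Extragradient also moves the agent's own parameters in its prediction step. In the notation of Assumption 4.1, Azizian et al. [6] proved that it contracts by a factor $1-\Omega(\mu+\sigma^2)$, and that further extrapolation steps bring little improvement. Its $O(\kappa)$ complexity is optimal for first-order methods on strongly monotone games [7, 8].

The spectral analysis of extragradient uses the fact that its update is a polynomial in the game Jacobian. The KPG update involves two noncommuting matrices, and here depth changes the exponent. Our upper bound follows Nemirovski [9] in treating an explicit method as a perturbed implicit one. Our lower bound uses the spectral-radius formulation of [6, 10], with a new family of hard games.

## 3 Preliminaries

There are $N\ge2$ agents. Agent $i$ has parameters $\theta_i\in\mathbb R^{d_i}$ and maximizes $J_i(\theta_i,\theta_{-i})$, for example its discounted return in a Markov game. Gradients are exact. Let $\theta^*$ be a local Nash equilibrium near which all $J_i$ are twice continuously differentiable. The field $g=(\nabla_{\theta_i}J_i)_i$ vanishes at $\theta^*$.

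Agent $i$ has learning rate $\eta w_i$, where the weights $w_i>0$ are fixed. With $W=\operatorname{diag}(w_iI_{d_i})$, put
$$x=W^{-1/2}(\theta-\theta^*),\qquad H=-W^{1/2}\nabla g(\theta^*)W^{1/2}=A+B.$$
Here $A$ is the block-diagonal part of $H$, which is symmetric, and $B$ contains the interactions between agents. A game is *quadratic* if all $J_i$ are quadratic.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_G^2=\langle x,Gx\rangle$, and $\rho$ for the spectral radius. The imaginary unit is $\mathrm i$. Iteration counts refer to a target error $\epsilon\to0$.

## 4 $K$-level policy gradients at finite depth

We allow level $k$ to scale the learning rates by a factor $a_k$.

> **Algorithm 1: KPG with schedule $a_1,\dots,a_K$**
>
> At update $t$:
> 1. Set $\theta^{(0)}=\theta_t$.
> 2. For $k=1,\dots,K$ and all $i$, set $\theta_i^{(k)}=\theta_{t,i}+a_k\eta w_i\nabla_{\theta_i}J_i(\theta_{t,i},\theta_{-i}^{(k-1)})$.
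> 3. Set $\theta_{t+1}=\theta^{(K)}$.

The *plain schedule* $a_k=1$ is the algorithm of [1]. For $K\ge2$ we also define the *sine schedule*
$$a_k=\frac{\sin k\varphi}{2\cos\varphi\,\sin (k+1)\varphi}\quad(k<K),\qquad a_K=1,\qquad \varphi=\frac{\pi}{K+1}.$$
It equals $(1,1)$ for $K=2$ and $(\tfrac12,1,1)$ for $K=3$. To each schedule we attach two numbers:
$$(m,\tau)=\begin{cases}(K,\ 0)&\text{plain schedule, }K\ge3,\\ (K+1,\ (2\cos\varphi)^{-2})&\text{sine schedule, }K\ge2.\end{cases}$$
The schedules coincide for $K=2$, so plain KPG has $m=\max\{K,3\}$.

### 4.1 Theoretical analysis

All proofs are in Appendix A.

**Assumption 4.1.** *There are $0\le\mu\le\sigma\le1$, with $\sigma>0$, such that for all $v$,*
$$\langle v,Hv\rangle\ge\mu\|v\|^2,\qquad \sigma\|v\|\le\|Hv\|\le\|v\|.$$

The bound $\|H\|\le1$ only normalizes the weights. Taking $\mu=0$ covers all the nondegenerate stable fixed points of [4], including those of invertible bilinear zero-sum games. Taking $\mu=\sigma=1/\kappa$ gives the strongly monotone case.

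To compare with [1], take equal learning rates and read the extreme eigenvalues in [1] as singular values, as the norm estimates there require. The hypotheses of [1, Theorem 4.4] are then
$$r:=\frac{\|I-\eta A\|}{\sigma_{\min}(I+\eta B)}<1,\qquad \beta:=\|\eta B\|<1,\tag{1}$$
together with a learning rate below $1/(L(N-1))$. Here $L$ is a Lipschitz constant of each $\nabla_{\theta_i}J_i$ in $\theta_{-i}$.

The condition $r<1$ implies $\|(I-\eta A)v\|<\|(I+\eta B)v\|$ for $v\ne0$. Hence $H$ is invertible. If the condition holds for arbitrarily small $\eta$, squaring also gives $\langle v,Hv\rangle\ge0$. So Assumption 4.1 covers every equilibrium that (1) covers at arbitrarily small learning rates. At a fixed learning rate, (1) must be supplemented by a condition involving $K$.

**Proposition 4.2.** *Under (1), plain KPG converges locally if $r+(1+r)\beta^K<1$. Conversely, let $K\ge2$ and let $r,\beta\in(0,1)$ satisfy $r+r\beta^K>1$. There is a two-agent game satisfying the hypotheses above, with these values of $r$ and $\beta$, in which $\theta^*$ is a strict local Nash equilibrium and is linearly unstable under plain KPG.*

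Our main theorem replaces (1) with an explicit learning rate. Define
$$\bar\eta_m=\max\big\{\mu^{1/(2m-1)},\ \sigma^{1/(m-1)}\big\},\qquad R_m=\bar\eta_m^{\,2m},\qquad \Delta=\eta\mu+\eta^2\sigma^2 .$$
Both $\bar\eta_m\mu$ and $\bar\eta_m^2\sigma^2$ are at most $R_m$, and one of them equals $R_m$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds. Run Algorithm 1 with $K\ge2$, either schedule, and $0<\eta\le\bar\eta_m/16$. The matrix $G=I-\eta A+\tau\eta^2B^\top B$ satisfies $\frac{15}{16}I\preceq G\preceq\frac{65}{64}I$. For all $\theta_0$ in a neighborhood of $\theta^*$ and all $t\ge0$,*
$$\|x_{t+1}\|_G\le\Big(1-\frac{\Delta}{16}\Big)\|x_t\|_G.\tag{2}$$
*For $\eta=\bar\eta_m/16$, the factor is at most $1-R_m/4096$. In quadratic games, (2) holds for every $\theta_0$.*

The dependence of the learning rate on $\mu$ and $\sigma$ is necessary, even for a much larger class of updates. A *depth-$K$ rule* has the form
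$$v_i^{(k)}=w_i\nabla_{\theta_i}J_i\Big(\theta_{t,i},\ \theta_{t,-i}+\sum_{j<k}a_{kj}v_{-i}^{(j)}\Big),\qquad \theta_{t+1}=\theta_t+\sum_{k=1}^Kb_kv^{(k)}.$$
The real coefficients $a_{kj},b_k$ may depend on $K,N,\mu,\sigma$, but not on $t$ or otherwise on the game. This class contains all schedules, separate look-ahead rates, and responses to weighted averages of lower levels. On a quadratic game such a rule is a linear map $x\mapsto Mx$.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Fix $K,N\ge2$ and $\mu,\sigma$ as in Assumption 4.1. Consider the quadratic $N$-agent games that satisfy this assumption and have at most four parameters per agent.*

*(a) Let $m=\max\{K,3\}$. For every $\eta>0$, plain KPG has $\rho(M)\ge1-CR_m$ on one of these games. If $\eta>C\bar\eta_m$, it has $\rho(M)\ge1$ on one of them.*

*(b) Every depth-$K$ rule has $\rho(M)\ge1-CK^2R_{K+1}$ on one of these games.*

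Thus the largest safe learning rate of plain KPG is $\Theta(\bar\eta_m)$, and its best worst-case convergence factor is
$$1-\Theta\big(\mu^{1+1/(2m-1)}+\sigma^{2+2/(m-1)}\big).$$
For each fixed $K$, the sine schedule is optimal among depth-$K$ rules up to a constant factor.

When $\mu=\sigma=1/\kappa$, plain KPG attains $O(\kappa\log(1/\epsilon))$ updates if and only if $K=\Omega(\log\kappa)$. An update costs $K$ gradients per agent, and $m\kappa^{1/(2m-1)}\ge\frac12\ln\kappa$. Its gradient complexity at the best depth is therefore $\Theta(\kappa\log\kappa\,\log(1/\epsilon))$ for $\kappa\ge2$.

### 4.2 Illustrative example

Let two agents have parameters $x_1,x_2\in\mathbb C^2\cong\mathbb R^4$ and objectives
$$J_1=-\tfrac12x_1^*\mathsf Ax_1-\operatorname{Re}(x_1^*\mathsf Bx_2),\qquad J_2=-\tfrac12x_2^*\mathsf Ax_2-\operatorname{Re}(x_2^*\mathsf Bx_1),\tag{3}$$
where
$$\mathsf A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \mathsf B=\operatorname{diag}(-\mathrm i\omega,\,2\mathrm i)-\mathsf A,\qquad 0<\omega\le2.$$
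The origin is the unique Nash equilibrium, it is strict, and $H/8$ satisfies Assumption 4.1 with $\mu=0$.

On the subspace $x_1=x_2$, the gradient flow consists of a slow rotation with frequency $\omega$ and an independent fast rotation. Each agent keeps its own parameters fixed while it predicts the other, so KPG couples the two rotations through $\mathsf A$. For $K=2$ and any fixed $\eta>0$, the slow eigenvalue of the update satisfies
$$|\lambda|=1+\frac{2\eta^4\omega}{(1+2\eta)^2+4\eta^2}+O(\omega^2)\tag{4}$$
(see Appendix B). Every learning rate therefore fails once the rotation is slow enough.

This also explains the exponents. In the hard games for Theorem 4.4, a rotation of frequency $\omega\ge\sigma$ is amplified at order $\eta^{m+1}\omega$ and damped at order $\eta\mu+\eta^2\omega^2$. Damping dominates at all such frequencies when $\eta\lesssim\bar\eta_m$.

### 4.3 Algorithmic implementations with the optimal rate

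A depth-$K$ rule has no memory and uses the same coefficients for all agents. We relax each restriction in turn.

**Warm-started KPG.** Use the plain schedule, but start the recursion from $\theta^{(0)}=2\theta_t-\theta_{t-1}$, with $\theta_{-1}=\theta_0$. This costs no additional gradients. For $K=1$ on quadratic zero-sum games, it is a momentum-free case of LEAD [11].

**Staggered KPG.** For two agents, use the plain schedule and set $\theta_{t+1}=(\theta_1^{(3)},\theta_2^{(2)})$. Only $\theta_1^{(1)},\theta_2^{(2)},\theta_1^{(3)}$ need to be computed. This predictor-corrector pattern is known for bilinearly coupled saddle-point problems [12, 13].

**Theorem 4.5.** *Suppose Assumption 4.1 holds and $0<\eta\le1/16$. The following statements hold for $\theta_0$ near $\theta^*$, and for every $\theta_0$ in quadratic games.*

*(a) For every $K\ge1$ and every $N$, warm-started KPG satisfies $\|x_t\|\le2(1-\Delta/16)^t\|x_0\|$.*

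*(b) For $N=2$, staggered KPG satisfies (2) with $G=I-\eta A+\eta^2B^\top\Pi B$, where $\Pi$ projects onto the parameters of agent 1.*

With $\eta=1/16$, both variants attain the extragradient factor $1-\Omega(\mu+\sigma^2)$ without knowledge of $\mu$ or $\sigma$.

## 5 Conclusion and discussion

We have determined how reasoning depth affects the worst-case local convergence of KPG. The second level lowers the complexity from $\kappa^2$ to $\kappa^{6/5}$, and all later levels together can save only the remaining factor $\kappa^{1/5}$. This agrees qualitatively with the ablations in [1], where most of the gain appears at depth two. The sine schedule improves the exponent at no extra cost for $K\ge3$, and warm starting removes the dependence on depth.

**Limitations.** Outside quadratic games our guarantees are local. They require exact gradients and Assumption 4.1, which not every local Nash equilibrium satisfies. We have not optimized the constants or the factor $K^2$ in Theorem 4.4(b), and we have not tested the variants in deep MARL.

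## References

[1] A. Reddi, G. Tiboni, J. Peters, C. D'Eramo. $K$-level policy gradients for multi-agent reinforcement learning. arXiv:2509.12117, 2025.

[2] Z. Liu, L. Pavel. Recursive reasoning in minimax games: a level $k$ gradient play method. *NeurIPS*, 2022.

[3] C. Zhang, V. Lesser. Multi-agent learning with policy prediction. *AAAI*, 2010.

[4] A. Letcher, J. Foerster, D. Balduzzi, T. Rocktäschel, S. Whiteson. Stable opponent shaping in differentiable games. *ICLR*, 2019.

[5] J. Ma, A. Letcher, F. Schäfer, Y. Shi, A. Anandkumar. Polymatrix competitive gradient descent. arXiv:2111.08565, 2021.

[6] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. *AISTATS*, 2020.

[7] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

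[8] A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.

[9] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[10] Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.

[11] R. Askari Hemmat, A. Mitra, G. Lajoie, I. Mitliagkas. LEAD: min-max optimization from a physical perspective. *TMLR*, 2023.

[12] I. Loris, C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Problems*, 2011.

[13] Y. Drori, S. Sabach, M. Teboulle. A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. *Oper. Res. Lett.*, 2015.

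[14] Y. Malitsky, M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.

## A Proofs

Write $\hat H=\eta H$, $\hat A=\eta A$ and $\hat B=\eta B$. We use two observations throughout.

**Linearization.** Each update map is continuously differentiable near its fixed point. Suppose its derivative there has operator norm at most $c$ in some norm, and let $c<c'<1$. Then, on a small ball of that norm, the map reduces the distance to the fixed point by the factor $c'$. The ball is therefore invariant. In quadratic games the map equals its linearization. It thus suffices to study linearized updates. For Algorithm 1, the displacements $\delta^{(k)}=x_t-x^{(k)}$ then satisfy
$$\delta^{(k)}=a_k(\hat Hx_t-\hat B\delta^{(k-1)}).\tag{5}$$

**Test games.** Given a real symmetric matrix $\mathsf A$ and a complex matrix $\mathsf B$, both $1\times1$ or both $2\times2$, define two agents by (3). Give each further agent one parameter and the objective $-x_i^2/2$. In the orthogonal coordinates $(x_1\pm x_2)/\sqrt2$, the first two agents have
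$$H=(\mathsf A+\mathsf B)\oplus(\mathsf A-\mathsf B),\qquad B=\mathsf B\oplus(-\mathsf B).$$
Call $(\mathsf A,\mathsf B)$ *admissible* if both $\mathsf A\pm\mathsf B$ have Hermitian part at least $\mu I$ and singular values in $[\sigma,1]$. The game then satisfies Assumption 4.1. The origin is a Nash equilibrium because $\mathsf A\succeq0$.

### A.1 Proof of Proposition 4.2

The recursion $x^{(k)}=(I-\hat A)x-\hat Bx^{(k-1)}$ has the fixed point $M_\infty x$, where $M_\infty=(I+\hat B)^{-1}(I-\hat A)$. Hence
$$M=M_\infty+(-\hat B)^K(I-M_\infty),\qquad \|M\|\le r+(1+r)\beta^K.$$

For the converse, take unit learning rates and the scalar test game
$$\mathsf B=-\beta e^{\mathrm i\pi/K},\qquad \mathsf A=1+r|1+\mathsf B|.$$
The equilibrium is strict because $\mathsf A>0$. Since $\operatorname{Re}\mathsf B\le0$, we have $\sigma_{\min}(I+B)=|1+\mathsf B|$, so (1) holds with the given $r$ and $\beta$. Also $L=\beta<1$. All matrices involved are normal, so their singular values are the moduli of their eigenvalues.

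On $x_1=x_2$, the map $M_\infty$ is multiplication by $z=(1-\mathsf A)/(1+\mathsf B)$, with $|z|=r$ and $\operatorname{Re}z<0$. There $M$ is multiplication by $(1+\beta^K)z-\beta^K$, whose modulus is at least $(1+\beta^K)r>1$.

To obtain globally bounded gradients as in [1], compose each agent's parameters with a smooth, bounded, 1-Lipschitz map that is the identity near $0$. This preserves the game near $0$ and the Lipschitz bound $L$. ∎

### A.2 Proof of Theorem 4.3

Suppose Assumption 4.1 holds and $\eta\le1/16$. The matrix $\hat S=(\hat H+\hat H^\top)/2$ satisfies $0\preceq\hat S\preceq I/16$, and $\hat A$ is its block-diagonal part. Therefore
$$0\preceq\hat A\preceq I/16,\qquad \|\hat B\|\le2\eta\le1/8,\qquad \Delta<1/15.$$

The next lemma shows that errors of the form $\hat BX\hat B$ can be absorbed into the norm, and that any other error costs only its square.

**Lemma A.1.** *Let $X$ be symmetric with $0\preceq X\preceq I$, and let $\|E\|^2\le\Delta/400$. Suppose that*
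$$(I+\hat B+\hat BX\hat B+E)\delta=\hat Hx,\qquad u=x-\delta.$$
*Then $G=I-\hat A+\hat B^\top X\hat B$ satisfies $\frac{15}{16}I\preceq G\preceq\frac{65}{64}I$ and $\|u\|_G\le(1-\Delta/14)\|x\|_G$.*

*Proof.* The bounds on $G$ are immediate, and $\|E\|\le1/64$. Subtracting $\hat H\delta$ from the hypothesis gives
$$\hat Hu=(I-\hat A+\hat BX\hat B+E)\delta,\qquad\text{so}\qquad \eta\sigma\|u\|\le\|\hat Hu\|\le\tfrac{33}{32}\|\delta\|.\tag{6}$$
Since $\hat B-\hat B^\top=\hat H-\hat H^\top$, this identity can be written as
$$G\delta=\hat Hu-(\hat H-\hat H^\top)X\hat B\delta-E\delta.$$
Put $h=\langle u,\hat Hu\rangle\ge\eta\mu\|u\|^2$. Expanding $\|u+\delta\|_G^2$ gives
$$\|x\|_G^2-\|u\|_G^2=\|\delta\|_G^2+2h+2\langle(\hat H-\hat H^\top)u,X\hat B\delta\rangle-2\langle u,E\delta\rangle.$$

We have $\hat H-\hat H^\top=2\hat H-2\hat S$ and $\|\hat Su\|^2\le h/16$. By (6), the third term on the right has absolute value at most
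$$\tfrac{33}{64}\|\delta\|^2+\tfrac18\sqrt h\,\|\delta\|\le\tfrac{34}{64}\|\delta\|^2+\tfrac14h.$$
The fourth term has absolute value at most $\frac18\|\delta\|^2+8\|E\|^2\|u\|^2$. Using (6) again and $\frac9{32}(\frac{32}{33})^2\ge\frac14$, we obtain
$$\begin{aligned}\|x\|_G^2-\|u\|_G^2&\ge\tfrac74h+\tfrac9{32}\|\delta\|^2-8\|E\|^2\|u\|^2\\&\ge\big(\tfrac14-\tfrac1{50}\big)\Delta\|u\|^2\ \ge\ \tfrac16\Delta\|u\|_G^2.\end{aligned}$$
Finally, $(1+\Delta/6)^{-1/2}\le(1-\Delta/7)^{1/2}\le1-\Delta/14$. ∎

We now put the KPG update in this form. By (5) and $\delta^{(0)}=0$, the displacement is $\delta=c(-\hat B)\hat Hx_t$, where
$$c(y)=\sum_{j=0}^{K-1}c_jy^j,\qquad c_j=a_Ka_{K-1}\cdots a_{K-j}.$$
We claim that both schedules satisfy
$$(1-y+\tau y^2)\,c(y)=1-\chi y^m,\qquad |\chi|\le1,\quad 0\le\tau\le1.\tag{7}$$
For the plain schedule with $K\ge3$, this is the geometric sum. For the sine schedule the product telescopes to
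$$c_j=\frac{\sin(j+1)\varphi}{(2\cos\varphi)^j\sin\varphi}.$$
This expression satisfies $c_{j+1}=c_j-\tau c_{j-1}$ and vanishes at $j=-1$ and $j=K$. The left side of (7) is therefore
$$1+\tau c_{K-1}y^{K+1}=1+\Big(\frac{y}{2\cos\varphi}\Big)^{K+1}.$$
Since $2\cos\varphi\ge1$, the claim follows.

Put $Y=\chi(-\hat B)^m$. By (7), $\delta$ satisfies the equation of Lemma A.1 with
$$X=\tau I,\qquad E=Y(I-Y)^{-1}(I+\hat B+\tau\hat B^2).$$
Writing $b=2\eta\le1/8$ and using $m\ge3$,
$$\|E\|\le\frac{b^m(1+b+b^2)}{1-b^3}=\frac{b^m}{1-b}\le\tfrac87(2\eta)^m.$$
The bound $\eta\le\bar\eta_m/16$ means that $(16\eta)^{2m-1}\le\mu$ or $(16\eta)^{m-1}\le\sigma$. In both cases $\eta^{2m}\le256^{1-m}\Delta$. Hence
$$\|E\|^2\le\tfrac{64}{49}\,4^m\,256^{1-m}\Delta\le\Delta/784.$$
Lemma A.1 and linearization prove (2). For $\eta=\bar\eta_m/16$ we have $\Delta\ge R_m/256$, which gives the stated factor. ∎

### A.3 Proof of Theorem 4.4

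By induction on the levels, a depth-$K$ rule acts on quadratic games as
$$M=I-P(B)H,$$
where $P$ is a real polynomial of degree at most $K-1$ that does not depend on the game. For plain KPG, $P(z)=\eta\sum_{j<K}(-\eta z)^j$.

We prove both parts together. Let $m=\max\{K,3\}$ in (a) and $m=K+1$ in (b), and write $\bar\eta=\bar\eta_m$ and $\eta=P(0)$. We may assume that $\rho(M)<1$ on every admissible test game, since otherwise all the claims hold. Thus
$$\rho\big(I-P(\mathsf B)(\mathsf A+\mathsf B)\big)<1\quad\text{for all admissible }(\mathsf A,\mathsf B).\tag{8}$$
We must find a game with the stated slow rate and, in (a), show that $\eta\le C\bar\eta$. Below, $C_1,C_2,C_3\ge1$ are absolute constants.

The pair $(1,0)$ gives $0<\eta<2$. If $\sigma>1/80$, then $\bar\eta\ge1/80$ and $R_m\ge80^{-3}$, and the claims hold for large $C$. So assume $\sigma\le1/80$.

**Step 1: the roots of $P$.** For $|z|\le1/4$ the pair $(1/2,z)$ is admissible, so (8) gives $P(z)\ne0$. We can therefore write
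$$p(z):=P(z)/\eta=\prod_{j=1}^{K-1}(1-\alpha_jz),\qquad \alpha:=\max_j|\alpha_j|<4,$$
where some $\alpha_j$ may be zero. For plain KPG, $\alpha=\eta$.

Let $q=1/p=\sum_nq_nz^n$. For $|z|\le1/8$ we have $2^{-K}\le|p(z)|\le2^K$. For a matrix $Y$ of norm at most $1/8$, each $(I-\alpha_jY)^{-1}$ has norm at most $2$. The resolvent identity and telescoping then give, for two such matrices,
$$\|q(Y)\|\le2^K,\qquad \|q(Y)-q(Y')\|\le4^K\alpha\|Y-Y'\|.\tag{9}$$

**Step 2: a large coefficient of $q$.** We claim that
$$|q_n|\ge16^{-K}\alpha^m\quad\text{for some }3\le n\le K+1.\tag{10}$$
In (a), $q(z)=(1+\eta z)/(1-(-\eta z)^K)$. So $|q_m|=\eta^m=\alpha^m$, including when $K=2$.

In (b), we may assume $\alpha>0$. As power series,
$$1-p(z)(q_0+q_1z+q_2z^2)=p(z)\sum_{n\ge3}q_nz^n.$$
The left side is a polynomial of degree at most $K+1$, so it equals the truncation of the right side at that degree. Evaluate this polynomial identity at a root of $p$ of modulus $1/\alpha$. The coefficient of $z^j$ in $p$ has modulus at most $\binom{K-1}{j}\alpha^j$, so
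$$1\le2^{K-1}\sum_{n=3}^{K+1}|q_n|\alpha^{-n}.$$
Thus $|q_n|\ge4^{-K}\alpha^n$ for one of these $n$. Since $\alpha<4$, this implies (10).

**Step 3: a large imaginary part.** Let
$$T=\begin{pmatrix}\sqrt3&1\\1&\sqrt3-2\mathrm i\end{pmatrix}=\zeta I+Z,\qquad \zeta=2e^{-\mathrm i\pi/6},\qquad Z=\begin{pmatrix}\mathrm i&1\\1&-\mathrm i\end{pmatrix}.$$
Then $\|T\|\le4$ and $Z^2=0$. Hence $(T^n)_{11}=\zeta^n+\mathrm in\zeta^{n-1}$, and
$$\ell_n:=\operatorname{Im}(T^n)_{11}=2^{n-1}\Big(n\cos\tfrac{(n-1)\pi}6-2\sin\tfrac{n\pi}6\Big).$$
The bracket equals $-1/2$ for $n=3$. It equals $\pm\sqrt3$ when the cosine vanishes, which includes $n=4$. For all other $n\ge5$ its modulus is at least $n/2-2\ge1/2$. So $|\ell_n|\ge1$ for all $n\ge3$.

Put $s_0=1/40$. For real $s$ with $|s|\le s_0$, define
$$\gamma(s)=\operatorname{Im}q(-sT)_{11}=\sum_nq_n\ell_n(-s)^n.$$
Since $Z^2=0$,
$$q(-sT)_{11}=\frac{p(-s\zeta)+\mathrm is\,p'(-s\zeta)}{p(-s\zeta)^2}.$$
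Thus $\gamma=U/V$, where $V(s)=p(-s\zeta)^2p(-s\bar\zeta)^2$ and $U$ is a polynomial of degree at most $3K$. On the complex disc $|s|\le s_0$ we have $16^{-K}\le|V|\le16^K$, so $\gamma$ extends analytically to it.

We use Bernstein's inequality: a polynomial $f$ of degree at most $d$ satisfies $|f(y)|\le(2|y|+1)^d\max_{[-1,1]}|f|$ for all complex $y$. It follows from the maximum principle for $z^{-d}f((z+z^{-1})/2)$ on $|z|\ge1$.

The substitution $y=4s/s_0-3$ maps $[s_0/2,s_0]$ onto $[-1,1]$, and maps the disc into $|y|\le7$. Cauchy's estimate and Bernstein's inequality for $U$ give
$$|q_n\ell_n|s_0^n\le\max_{|s|=s_0}|\gamma(s)|\le256^K15^{3K}\max_{s\in[s_0/2,s_0]}|\gamma(s)|.$$
By (10), we can fix $s\in[s_0/2,s_0]$ with
$$|\gamma(s)|\ge C_1^{-K}\alpha^m.\tag{11}$$

**Step 4: the hard game.** For real $\omega$ with $\sigma\le|\omega|\le s_0$, take
$$\mathsf A=\mu I+s\begin{pmatrix}\sqrt3&1\\1&\sqrt3\end{pmatrix},\qquad \mathsf B=-sT+\operatorname{diag}(\mathrm i\omega,0).$$
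Then
$$\mathsf H:=\mathsf A+\mathsf B=\operatorname{diag}(\mu+\mathrm i\omega,\ \mu+2\mathrm is).$$
The Hermitian part of $\mathsf A-\mathsf B$ is $2\mathsf A-\mu I\succeq(\mu+s)I$, and $s\ge\sigma$. Also $\|\mathsf A\|\le1/10$ and $\|\mathsf B\|\le1/8$. So the pair is admissible.

The eigenvalues of $\mathsf H^{-1}q(\mathsf B)$ are $\eta/(1-\lambda)$, where $\lambda$ runs over the eigenvalues of $I-P(\mathsf B)\mathsf H$. By (8) they have positive real part, and so does their sum. With $y_j=q(\mathsf B)_{jj}$, taking the trace gives
$$\frac{\mu\operatorname{Re}y_1+\omega\operatorname{Im}y_1}{\mu^2+\omega^2}+\frac{\mu\operatorname{Re}y_2+2s\operatorname{Im}y_2}{\mu^2+4s^2}>0.\tag{12}$$
Comparing $q(\mathsf B)$ with $q(-sT)$ and with $q(0)=I$ in (9), we get
$$|y_j|\le2^K,\qquad |\operatorname{Im}y_1-\gamma(s)|\le4^K\alpha|\omega|,\qquad |\operatorname{Im}y_2|\le4^K\alpha/8.$$
Multiply (12) by $\mu^2+\omega^2$, which is at most both $2\omega^2$ and $\mu^2+4s^2$. Since $2s\ge1/40$,
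$$-\omega\gamma(s)\le2^{K+1}\mu+11\cdot4^K\alpha\omega^2.$$
This holds for both signs of $\omega$. With (11) it yields
$$\alpha^m\omega\le C_2^K(\mu+\alpha\omega^2)\qquad\text{for all }\omega\in[\sigma,s_0].\tag{13}$$

Choose $\omega=\max\{\sigma,s_0\bar\eta^{m-1}\}$, so that $s_0\bar\eta^{m-1}\le\omega\le\bar\eta^{m-1}$. If $\alpha\ge\bar\eta$, then $\mu\le\bar\eta^{2m-1}\le\alpha\bar\eta^{2m-2}$, and (13) gives $\alpha^{m-1}\le80C_2^K\bar\eta^{m-1}$. Since $m-1\ge K/2$, we conclude in all cases that
$$\alpha\le C_3\bar\eta.\tag{14}$$
For plain KPG, this is the required bound on $\eta$.

**Step 5: the slow game.** For $\sigma\le\omega\le1/2$, the scalar pair $(\mu,\mathrm i\omega)$ is admissible. Its eigenvalue $\lambda=1-\eta p(\mathrm i\omega)(\mu+\mathrm i\omega)$ satisfies
$$1-|\lambda|\le\operatorname{Re}(1-\lambda)\le\eta\big(\mu+2\omega|p(\mathrm i\omega)-1|\big).\tag{15}$$

In (a), take $\omega=\sigma$. Since $\eta\sigma\le1/40$, we have $|p(\mathrm i\sigma)-1|\le2\eta\sigma$. Then (14) and (15) give
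$$1-|\lambda|\le\eta\mu+4\eta^2\sigma^2\le5C_3^2R_m.$$
This proves (a).

In (b), put $\omega_0=1/(40K)$. If $\sigma>\omega_0$, then
$$K^2R_{K+1}\ge K^2\sigma^{2+2/K}\ge(40K)^{-2/K}/1600\ge1/128000,$$
and the claim holds for large $C$. So assume $\sigma\le\omega_0$. For $0\le\omega\le\omega_0$ we have $K\alpha\omega\le1/10$, and hence
$$|p(\mathrm i\omega)-1|\le e^{K\alpha\omega}-1\le2K\alpha\omega\le1/5.$$

We first bound $\eta$, using $\omega=\omega_0$. The condition $|\lambda|<1$ means that $|1-\lambda|^2<2\operatorname{Re}(1-\lambda)$. Also $|1-\lambda|\ge\frac45\eta\omega_0$. So (15) gives
$$\eta\le4\big(\mu/\omega_0^2+4K\alpha\big).$$
Since $\mu\le\omega_0$ and $40K\le3^{2K+1}$,
$$\mu=\mu^{1/(2K+1)}\mu^{2K/(2K+1)}\le\bar\eta\,\omega_0(40K)^{1/(2K+1)}\le3\bar\eta\omega_0.$$
Together with (14), these bounds give $\eta\le500C_3K\bar\eta$. Finally, (15) with $\omega=\sigma$ gives
$$1-|\lambda|\le\eta(\mu+4K\alpha\sigma^2)\le2500\,C_3^2K^2R_{K+1}.$$
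This proves (b). ∎

### A.4 Proof of Theorem 4.5

**(a)** Let $\delta_t=x_t-x_{t+1}$. Warm starting sets $\delta^{(0)}=\delta_{t-1}$ in (5), so
$$\delta_t=\sum_{j<K}(-\hat B)^j\hat Hx_t+(-\hat B)^K\delta_{t-1}.$$
Define $E=(I+\hat B)(-\hat B)^K(I-(-\hat B)^K)^{-1}$. For $K=1$ it equals $-\hat B$, and for $K\ge2$ its norm is at most $1/56$. Thus $\|E\|\le1/8$.

Multiplying by $(I+\hat B)(I-(-\hat B)^K)^{-1}=I+\hat B+E$ gives $(I+\hat B+E)\delta_t=\hat Hx_t+E\delta_{t-1}$. With $G=I-\hat A$, this reads
$$\hat Hx_{t+1}=G\delta_t+E(\delta_t-\delta_{t-1}).\tag{16}$$
The error is now a difference of consecutive terms. We absorb it with a cross term, as Malitsky and Tam do in [14]:
$$\Phi_t=\|x_t\|_G^2-2\langle x_t,E\delta_{t-1}\rangle+\tfrac12\|\delta_{t-1}\|^2.$$
This quadratic form is positive definite, because
$$\tfrac{13}{16}\|x_t\|^2+\tfrac38\|\delta_{t-1}\|^2\le\Phi_t\le\tfrac98\big(\|x_t\|^2+\|\delta_{t-1}\|^2\big).$$

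Substituting $x_t=x_{t+1}+\delta_t$ and using (16),
$$\begin{aligned}\Phi_t-\Phi_{t+1}&=2\langle x_{t+1},\hat Hx_{t+1}\rangle+\|\delta_t\|_G^2-2\langle\delta_t,E\delta_{t-1}\rangle+\tfrac12\|\delta_{t-1}\|^2-\tfrac12\|\delta_t\|^2\\&\ge2\eta\mu\|x_{t+1}\|^2+\tfrac5{16}\big(\|\delta_t\|^2+\|\delta_{t-1}\|^2\big).\end{aligned}$$
By (16) and the Cauchy–Schwarz inequality,
$$\eta^2\sigma^2\|x_{t+1}\|^2\le\tfrac{41}{32}\big(\|\delta_t\|^2+\|\delta_{t-1}\|^2\big).$$
Since $\frac5{16}-\frac{41}{160}\ge\Delta/5$, we obtain
$$\Phi_t-\Phi_{t+1}\ge\tfrac\Delta5\big(\|x_{t+1}\|^2+\|\delta_t\|^2\big)\ge\tfrac\Delta6\Phi_{t+1}.$$
So the linearized update of the pair $(x_t,\delta_{t-1})$ contracts the norm $\sqrt\Phi$ by the factor $1-\Delta/14$. The claim follows by linearization, since $\Phi_0\le\|x_0\|^2$ and $\|x_t\|^2\le\frac{16}{13}\Phi_t$.

**(b)** Put $f=\hat Hx_t$. By (5), the displacement $\delta=(\delta_1,\delta_2)$ of the two agents satisfies
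$$\delta_2=f_2-\hat B_{21}f_1,\qquad \delta_1=f_1-\hat B_{12}\delta_2.$$
Hence $f_1=\delta_1+\hat B_{12}\delta_2$ and $f_2=\delta_2+\hat B_{21}\delta_1+\hat B_{21}\hat B_{12}\delta_2$. In matrix form,
$$(I+\hat B+\hat B\Pi\hat B)\delta=\hat Hx_t.$$
Lemma A.1 with $X=\Pi$ and $E=0$, followed by linearization, proves the claim. ∎

## B Details of the illustrative example

The matrix $\mathsf H=\mathsf A+\mathsf B=\operatorname{diag}(-\mathrm i\omega,2\mathrm i)$ is invertible and skew-Hermitian. The matrix $\mathsf A-\mathsf B=2\mathsf A-\mathsf H$ has Hermitian part $2\mathsf A\succ0$ and norm at most $8$. So $H/8$ satisfies Assumption 4.1 with $\mu=0$, and the origin is the only stationary point. It is a strict Nash equilibrium because $\mathsf A\succ0$.

On $x_1=x_2$, depth-two KPG acts as $I-\eta F$. With $b=1+2\eta$,
$$F=(I-\eta\mathsf B)\mathsf H=\begin{pmatrix}b+\mathrm i\eta\omega&\eta\\ \eta&b-2\mathrm i\eta\end{pmatrix}\begin{pmatrix}-\mathrm i\omega&0\\0&2\mathrm i\end{pmatrix}.$$
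At $\omega=0$, the eigenvalues of $F$ are $0$ and $2\mathrm i(b-2\mathrm i\eta)$. They are distinct, so both depend analytically on small $\omega$. Dividing $\det F$ by the larger one shows that the smaller one is
$$\nu=-\mathrm i\omega\Big(b-\frac{\eta^2}{b-2\mathrm i\eta}\Big)+O(\omega^2),\qquad \operatorname{Re}\nu=-\frac{2\eta^3\omega}{b^2+4\eta^2}+O(\omega^2).$$
Since $|1-\eta\nu|=1-\eta\operatorname{Re}\nu+O(\omega^2)$, this proves (4).
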